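\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\asm}[1]{\textnormal{(#1)}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Cone}{\mathcal{C}^{1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Convergence of Isotropic Evolution Strategies on Smooth Star-Shaped Functions Singles Out the Natural Gradient among Unbiased Additive Step-Size Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Isotropic evolution strategies move the mean of a Gaussian distribution by weighted recombination and adapt its step-size by a rule chosen by the designer. One such rule is the natural gradient of \textit{Information-Geometric Optimization (IGO)}. It was derived from invariance principles, and its continuous time model is known to converge globally on convex quadratic functions.

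We show that, in dimension at least two, this rule is singled out by a convergence property. For non-increasing weights under which the step-size grows on linear functions, the natural gradient flow converges from every initial condition to a minimizer of every non-constant $\Cone$ function that has minimizers, is star-shaped about each of them, and has no other critical point. Differentiable convex functions with a minimizer are a special case. The finite population algorithm does the same almost surely for small learning rates that are square-summable but not summable. Conversely, take any memoryless, rotation invariant, square-integrable step-size rule that is unbiased under random selection. Unless it agrees to first order with a non-negative multiple of the natural gradient, its flow diverges exponentially, from an open set of initial conditions, on some positively homogeneous function of the same class. For rules that add up contributions of single offspring and increase the step-size on linear functions, the two results give an exact characterization.
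\end{abstract}

\section{Introduction}

An Evolution Strategy (ES) minimizes a function by drawing candidate solutions from a Gaussian distribution, ranking them, and updating the distribution from the ranking. In the isotropic case the distribution has two parameters, a mean and a step-size. The mean is nearly always updated by weighted recombination, whereas many rules compete for the step-size. Two tests are customary \cite{HO01,HAA14}: the logarithm of the step-size should have no drift when the ranking is random, in which case the rule is called \emph{unbiased}, and it should grow on a linear function. Many rules pass both. Information-Geometric Optimization (IGO) \cite{OAAH17} selects one of them, the natural gradient, on the ground of invariance under reparameterization. This raises two questions. On which functions does the natural gradient converge? Does it have a guarantee that its competitors lack?

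Akimoto, Auger and Hansen \cite{AAH12} studied the first question for the continuous time model, the ES-IGO-flow. With the Lyapunov function $\norm{m-x^*}^2+d\sigma^2$, where $m\in\R^d$ is the mean, $\sigma$ the step-size and $x^*$ the optimum, they proved global convergence on convex quadratic functions and local convergence at nondegenerate minima; see also \cite{Gla12}. They later derived geometric convergence of the stochastic algorithm on spherical functions \cite{AAH22}. Tour\'e, Auger and Hansen \cite{TAH23} showed for a general class of memoryless step-size rules that, on smooth scaling-invariant functions, the logarithm of the distance to the optimum has an asymptotic slope. Their theorem does not give its sign. Gissler \cite{Gis26} recently determined the sign on convex quadratic functions for a path length rule with small learning rates, and deduced local linear convergence at nondegenerate minima. Recent work on IGO with a full covariance matrix also concerns quadratic functions \cite{KA26}. Larger classes have been reached for algorithms that make some objective decrease, through elitism \cite{Gla20,AAGM22}, a sufficient decrease test \cite{DGV15}, or the use of function values in place of ranks \cite{SO27}. With general rank weights, IGO ascends a function that itself changes with the state. We know of no earlier result on the second question.

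In this paper we answer both questions for \emph{smooth star-shaped} functions, for $d\geq2$. These are the increasing transforms of non-constant $\Cone$ functions that have minimizers, do not decrease along rays leaving a minimizer, and have no other critical point. The starting observation is that doubling one coefficient in the function of \cite{AAH12} gives a Lyapunov function, $\norm{m-x^*}^2+2d\sigma^2$, for the whole class and for all non-increasing weights. If the step-size grows on linear functions, global convergence follows (Theorem~\ref{thm:flow}). We also obtain convergence rates under further assumptions (Theorem~\ref{thm:rate}) and almost sure convergence of the finite population algorithm for suitable learning rates (Theorem~\ref{thm:alg}). In particular, for the natural gradient with a small learning rate, the slope of \cite{TAH23} is negative on every positive, positively homogeneous function that is $\Cone$ away from the origin.

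We then prove a converse (Theorem~\ref{thm:div}). If an unbiased, memoryless, rotation invariant rule does not agree to first order with the natural gradient, its flow diverges on some smooth star-shaped function. Among such rules that are additive over the offspring and pass the linear function test, convergence on the class is therefore \emph{equivalent} to being the natural gradient (Corollary~\ref{cor:iff}). The convergence requirement makes no mention of the Fisher metric. It nevertheless forces both the statistic $\norm{z}^2-d$ and the use of the same weights for the mean and the step-size.

Some ingredients come from elsewhere. Lee and Valiant \cite{LV16} split the derivative of a Gaussian average along a dilation into a mean part and a width part, in order to find cutting planes for star-convex functions. Our function class is close to the variationally coherent functions of \cite{Zhou20}. The last step of our convergence proof is Opial's argument \cite{Opi67}, and the use of growth on linear functions to exclude premature convergence is taken from \cite{AAH12}.

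Section~\ref{sec:rules} defines the algorithms and their flows. Section~\ref{sec:lyap} constructs the Lyapunov function, Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:div} proves the converse.

\paragraph*{\bf Notation.} Throughout, $d\geq2$. We write $x\cdot y$ and $\norm{x}$ for the Euclidean inner product and norm, $B(x,r)$ for an open ball, and $\Sph$ for the unit sphere with surface measure $\rmd\omega$. The vectors $Z,Z_1,Z_2,\dots$ are independent and standard normal in $\R^d$. The first coordinate of $Z$ is denoted by $\zeta$ and its distribution function by $\Phi$. For $\theta=(m,\sigma)\in\Theta=\R^d\times(0,\infty)$, the law of $m+\sigma Z$ is $P_\theta$ and its density is $p_\theta$. The constant $C$ may change from line to line.

\section{Step-Size Rules and the ES-IGO-flow}\label{sec:rules}

Fix a population size $\lambda\geq2$ and real weights $w_1\geq\dots\geq w_\lambda$ with $w_1>w_\lambda$. A \emph{step-size rule} is a Borel function $b:(\R^d)^\lambda\to\R$ that satisfies $\E[b(Z_1,\dots,Z_\lambda)^2]<\infty$ and is unchanged when the same orthogonal map is applied to all its arguments. At iteration $t$ the ES draws fresh vectors $Z_1,\dots,Z_\lambda$ and sorts them so that $f(m_t+\sigma_tZ_{1:\lambda})\leq\dots\leq f(m_t+\sigma_tZ_{\lambda:\lambda})$. Ties are broken by independent uniform labels. With deterministic learning rates $\eta_t>0$, the update is
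\begin{equation}\label{eq:alg}
m_{t+1}=m_t+\eta_t\sigma_tY,\qquad \sigma_{t+1}=\sigma_te^{\eta_t\Gamma},
\end{equation}
where $Y=\sum_iw_iZ_{i:\lambda}$ and $\Gamma=b(Z_{1:\lambda},\dots,Z_{\lambda:\lambda})$. Let $F_m(\theta)$ and $F_\sigma(\theta)$ be the expectations of $Y$ and $\Gamma$ in the state $\theta$. The \emph{flow} of the rule consists of the solutions of
\begin{equation}\label{eq:ode}
\dot m=\sigma F_m(\theta),\qquad \dot\sigma=\sigma F_\sigma(\theta).
\end{equation}

A rule is \emph{unbiased} if $\E[b(Z_1,\dots,Z_\lambda)]=0$. Its first order components, in the sense of Hoeffding's decomposition, are then
\[
b_i(z)=\E[b(Z_1,\dots,Z_\lambda)\mid Z_i=z],\qquad i=1,\dots,\lambda.
\]
They are radial, square-integrable and of mean zero. The rule is \emph{additive} if $b(z_1,\dots,z_\lambda)=\sum_ib_i(z_i)$. The \emph{natural gradient rule} with parameter $c>0$ is
\begin{equation}\label{eq:nat}
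b(z_1,\dots,z_\lambda)=c\sum_{i=1}^\lambda w_i(\norm{z_i}^2-d).
\end{equation}
With this rule, \eqref{eq:alg} is the isotropic version of xNES \cite{xNES}.

The flow of \eqref{eq:nat} can be written with quantiles. Given a weight function $w:[0,1]\to\R$, put, as in \cite{OAAH17},
\[
\phi_\theta(s)=\int_0^1w\bigl(P_\theta[f<s]+q\,P_\theta[f=s]\bigr)\,\rmd q,\qquad W_\theta=\phi_\theta\circ f.
\]
The \emph{ES-IGO-flow} is \eqref{eq:ode} with $F_\sigma=cN$ and
\begin{equation}\label{eq:igo}
F_m(\theta)=\E[W_\theta(m+\sigma Z)Z],\qquad N(\theta)=\E[W_\theta(m+\sigma Z)(\norm{Z}^2-d)].
\end{equation}
The case $c=1/(2d)$ is the flow of \cite{AAH12}. Other values of $c$ give the mean and the step-size different learning rates. Let $\beta_i(q)=\lambda\binom{\lambda-1}{i-1}q^{i-1}(1-q)^{\lambda-i}$ be the density of the $i$-th smallest of $\lambda$ independent uniform variables. An offspring at quantile $q$ has rank $i$ with probability $\beta_i(q)/\lambda$. Hence the flow of \eqref{eq:nat} is the ES-IGO-flow for
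\begin{equation}\label{eq:bern}
w=\textstyle\sum_iw_i\beta_i.
\end{equation}

We use two assumptions on the weight function:\\
\asm{W1}: $w:[0,1]\to\R$ is non-increasing;\\
\asm{W2}: $\alpha:=\E[w(\Phi(\zeta))(\zeta^2-1)]>0$.

The polynomial \eqref{eq:bern} always satisfies \asm{W1}. Since $N=\alpha$ on linear functions, \asm{W2} is the linear function test, and it is assumption (B2) of \cite{AAH12}. It holds for convex non-affine $w$ and for truncation at a quantile below $1/2$.

We call $f$ \emph{smooth star-shaped} if it is a strictly increasing transform of a function $h:\R^d\to\R$ such that\\
\asm{S1}: $h$ is $\Cone$ and non-constant, its set of minimizers $X^*$ is not empty, and $\nabla h\neq0$ outside $X^*$;\\
\asm{S2}: $(x-y)\cdot\nabla h(x)\geq0$ for all $x\in\R^d$ and $y\in X^*$.

Only ranks matter, so we take $f=h$. Every non-constant differentiable convex function with a minimizer qualifies. No growth condition is imposed and sublevel sets may be unbounded. By \asm{S2}, $X^*$ is convex. By \asm{S1}, every other level set is Lebesgue null.

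The functions \eqref{eq:igo} are bounded by constants depending only on $d$ and $w$. They are also continuous. Indeed, $w$ has countably many jumps and the quantile of $h(x)$ has no atoms outside $X^*$, so $\theta\mapsto W_\theta(x)$ is continuous at any given $\theta$ for almost every $x$, and dominated convergence applies. Solutions therefore exist for all $t\geq0$ and stay in $\Theta$. Our statements hold for every solution, so we do not need uniqueness.

For linear rates we use one more assumption, in which $\nu=\nabla h/\norm{\nabla h}$:\\
\asm{S3}: $X^*=\{x^*\}$, and there are $r_0\in(0,\infty]$ and $\kappa>0$ such that on $B(x^*,r_0)\setminus\{x^*\}$ we have $(x-x^*)\cdot\nu(x)\geq\kappa\norm{x-x^*}$, and $\norm{\nu(x)-\nu(x')}\to0$ uniformly as $\norm{x-x'}/\norm{x-x^*}\to0$.

It holds with $r_0=\infty$ for strongly convex functions with Lipschitz gradient. It also holds with $r_0=\infty$ for positively homogeneous functions that are positive and $\Cone$ away from the origin, whose power of degree two satisfies \asm{S1} and \asm{S2}. It holds with some $r_0>0$ if $h$ is $\mathcal{C}^2$ near a unique minimizer with positive definite Hessian.

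\section{A Lyapunov Function for Star-Shaped Functions}\label{sec:lyap}

For a bounded Borel function $W$, a state $\theta$ and a point $y\in\R^d$, define
\[
G_y[W]=-\E\Bigl[W(m+\sigma Z)\Bigl(\frac{m-y}{\sigma}\cdot Z+\norm{Z}^2-d\Bigr)\Bigr].
\]
This is the rate at which the average of $W$ grows when $P_\theta$ is contracted towards $y$.

\begin{lemma}[Dilation Identity]\label{lem:dil}
Suppose that $r\mapsto W(y+r\omega)$ is non-increasing on $(0,\infty)$ for every $\omega\in\Sph$, and let $\mu_\omega$ be the Stieltjes measure of its negative. Then
\[
G_y[W]=\int_\Sph\int_{(0,\infty)}r^d\,p_\theta(y+r\omega)\,\mu_\omega(\rmd r)\,\rmd\omega\geq0,
\]
with equality to zero if and only if $W$ is constant on almost every open ray from $y$.
\end{lemma}
\begin{proof}
For $x=m+\sigma z$ we have
\[
\operatorname{div}\bigl((x-y)p_\theta(x)\bigr)=-p_\theta(x)\bigl((m-y)\cdot z/\sigma+\norm{z}^2-d\bigr).
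\]
In polar coordinates about $y$, the left side is $r^{1-d}\partial_r(r^dp_\theta)$. Thus $G_y[W]=\int_\Sph\int_0^\infty W\,\partial_r(r^dp_\theta)\,\rmd r\,\rmd\omega$. Integrate by parts in $r$, noting that $r^dp_\theta$ is positive and tends to zero at both ends.
\qed\end{proof}

From now on we write $G_y(\theta)=G_y[W_\theta]$, a continuous function of $\theta$, and
\[
V_y(\theta)=\norm{m-y}^2+\sigma^2/c.
\]

\begin{proposition}\label{prop:lyap}
Assume \asm{W1}, \asm{W2}, \asm{S1} and \asm{S2}. For every $y\in X^*$, along the ES-IGO-flow,
\begin{equation}\label{eq:lyap}
\dot V_y=-2\sigma^2G_y(\theta)\leq0.
\end{equation}
Moreover, there is $y_0\in X^*$ such that $G_{y_0}>0$ on $\Theta$.
\end{proposition}
\begin{proof}
We have $\dot V_y=2\sigma(m-y)\cdot F_m+2\sigma^2N=-2\sigma^2G_y$. Since $\phi_\theta$ is non-increasing, Lemma~\ref{lem:dil} applies by \asm{S2}.

Choose $y_0$ in the interior of $X^*$ if that is not empty, and anywhere in $X^*$ otherwise. Suppose $G_{y_0}(\theta)=0$, so that $W_\theta$ is constant on almost every ray from $y_0$. In the first case the constant is $\phi_\theta(\min h)$. In the second case $X^*$ lies in a hyperplane, almost every open ray misses it, and the constant is the right limit of $\phi_\theta$ at $\min h$. In both cases $W_\theta$ is constant almost everywhere. Take $\min h<s<\sup h$ and $q=P_\theta[h\leq s]\in(0,1)$. The average of $W_\theta$ over $\{h\leq s\}$ is $q^{-1}\int_0^qw$, and its overall average is $\int_0^1w$. If they are equal, the monotone function $w$ is constant on $(0,1)$, contrary to \asm{W2}.
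\qed\end{proof}

\begin{remark}
The Fisher metric $(\norm{\rmd m}^2+2d\,\rmd\sigma^2)/\sigma^2$ makes $\Theta$ a hyperbolic half-space. For $c=1/(2d)$, the level sets of $V_y$ are the hyperbolic hyperplanes orthogonal to the orbits of the dilations about $y$. Contraction towards $y$ does not lower the average of $W_\theta$, whatever $\theta$ is, so the natural gradient can cross these hyperplanes in one direction only. This is why the dependence of $W_\theta$ on $\theta$ does no harm.
\end{remark}

The function $V_y$ does not prevent the step-size from collapsing away from $X^*$. For that we use \asm{W2}.

\begin{lemma}\label{lem:slope}
Assume \asm{W1}. Let $h_k$ be $\Cone$ functions, $\theta_k$ states and $e_k$ unit vectors. Suppose that, for every $M$, the normalized gradient of $h_k$ is defined on $B(m_k,M\sigma_k)$ for large $k$, and that its distance to $e_k$ tends to zero uniformly on this ball. Then $N(\theta_k)$, computed for $h_k$, tends to $\alpha$.
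\end{lemma}
\begin{proof}
Passing to subsequences, we may assume $e_k\to e$. If $e\cdot z'<e\cdot z$, then for large $k$ the function $h_k$ increases strictly along the segment from $m_k+\sigma_kz'$ to $m_k+\sigma_kz$. Hence the strict and the weak quantile of $h_k(m_k+\sigma_kz)$ both tend to $\Phi(e\cdot z)$, and $W_{\theta_k}(m_k+\sigma_kz)\to w(\Phi(e\cdot z))$ for almost every $z$. By dominated convergence, $N(\theta_k)\to\E[w(\Phi(e\cdot Z))(\norm{Z}^2-d)]=\alpha$.
\qed\end{proof}

The next lemma is needed only for rates. It says that in each state either the step-size grows or $V_y$ falls by a definite amount.

\begin{lemma}\label{lem:gain}
Assume \asm{W1}, \asm{W2}, \asm{S1} and \asm{S2}, and let $y\in X^*$.\\
\asm{a} Under \asm{S3} there are $R,\delta,\epsilon>0$, with $\epsilon=\infty$ if $r_0=\infty$, such that whenever $V_y(\theta)<\epsilon$ we have $N(\theta)\geq\alpha/2$ if $\norm{m-y}>R\sigma$, and $G_y(\theta)\geq\delta$ otherwise.\\
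\asm{b} Let $h$ be convex with $L$-Lipschitz gradient, and let $w$ be non-constant on $(1/2,1)$. There are $R,\delta>0$, depending only on $d$ and $w$, such that $N(\theta)\geq\alpha/2$ if $\norm{\nabla h(m)}>RL\sigma$, and $\sigma^2G_y(\theta)\geq\delta\,(h(m)-h(y))/L$ otherwise.
\end{lemma}
\begin{proof}
If the claim on $N$ failed for every $R$, we would obtain a sequence contradicting Lemma~\ref{lem:slope}. In (a) this uses \asm{S3} with $\epsilon\leq r_0^2/4$. In (b) it uses $\norm{\nu(m+\sigma z)-\nu(m)}\leq2\norm{z}/R$ for $\norm{z}<R$. Fix $R$ accordingly, and consider the remaining states.

Let $E$ be the shell $\{\sigma/M<\norm{x-y}<M\sigma\}$ in case (a) and the ball $B(m,M\sigma)$ in case (b). Then $P_\theta(E)\to1$ as $M\to\infty$, uniformly over these states. On $E$, the function $\sigma^dp_\theta$ lies between positive constants depending only on $d$, $R$ and $M$. Let $\phi$ be bounded, non-increasing and constant on $(-\infty,s_0]$, where $s_0\geq h(y)$. Suppose that $(x-y)\cdot\nabla h\geq\rho\norm{\nabla h}$ on $E\cap\{h>s_0\}$. We claim that, with $C=C(d,R,M)$,
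\begin{equation}\label{eq:poinc}
G_y[\phi\circ h]\geq\frac{\rho}{C\sigma}\,\inf_{a\in\R}\int_E\abs{\phi\circ h-a}\,p_\theta\,\rmd x.
\end{equation}
For smooth $\phi$, Lemma~\ref{lem:dil} and \asm{S2} give
\[
G_y[\phi\circ h]=\int\abs{\phi'(h)}\,(x-y)\cdot\nabla h\;p_\theta\,\rmd x\geq\rho\int_E\norm{\nabla(\phi\circ h)}\,p_\theta\,\rmd x.
\]
The $L^1$ Poincar\'e inequality on $E$, which is connected because $d\geq2$, yields \eqref{eq:poinc}. For general $\phi$, convolve with mollifiers supported in $[0,1/k]$ and let $k\to\infty$. This is legitimate since the level sets above $s_0$ are null.

In case (a) take $\phi=\phi_\theta$, $s_0=h(y)$ and $\rho=\kappa\sigma/M$, reducing $\epsilon$ so that $M\sigma<r_0$. Then $\phi\circ h$ has the law of $w(U)$ under $P_\theta$, where $U$ is uniform on $[0,1]$.

In case (b) we may assume $m\notin X^*$. Take $s_0=h(m)$ and $\phi(s)=\phi_\theta(\max(s,s_0))$. Since $\phi_\theta-\phi$ is non-increasing, $G_y(\theta)\geq G_y[\phi\circ h]$. On $E\cap\{h>s_0\}$ we have $(x-y)\cdot\nabla h\geq h(m)-h(y)$ by convexity, and $\norm{\nabla h}\leq(R+M)L\sigma$. So we may take $\rho=(h(m)-h(y))/((R+M)L\sigma)$. The set $\{h\leq s_0\}$ lies in a half-space with $m$ on its boundary. Hence $\phi\circ h$ has the law of $w(\max(U,q_0))$ for some $q_0\leq1/2$.

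In both cases $\inf_a\int_{\R^d}\abs{\phi\circ h-a}\,p_\theta$ is bounded below by a positive constant depending only on $w$. Choose $M$ so large that restricting the integral to $E$ loses at most half of this constant. Then \eqref{eq:poinc} gives both claims.
\qed\end{proof}

\section{Global Convergence of the Natural Gradient}\label{sec:conv}

In this section $K$ is a constant, depending only on $d$ and $w$, such that $N\geq\alpha/2-K$ everywhere.

\begin{theorem}\label{thm:flow}
Let $f$ be smooth star-shaped, let $c>0$, and assume \asm{W1} and \asm{W2}. Every trajectory of the ES-IGO-flow converges to a point $(\bar x,0)$, where $\bar x$ is a minimizer of $f$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:lyap}, the closure $\Omega$ of the trajectory in $\R^d\times[0,\infty)$ is compact, and
\begin{equation}\label{eq:int}
\int_0^\infty\sigma(t)^2G_{y_0}(\theta(t))\,\rmd t<\infty.
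\end{equation}
Suppose that $\Omega$ does not meet $X^*\times\{0\}$. Then $\nabla h(x)\neq0$ for every $(x,0)\in\Omega$. By Lemma~\ref{lem:slope} and compactness, there is $\epsilon>0$ such that $N\geq\alpha/2$ on $\Omega\cap\{0<\sigma<\epsilon\}$. On the compact set $\Omega\cap\{\sigma\geq\epsilon\}$, the function $\sigma^2G_{y_0}$ is bounded away from zero. By \eqref{eq:int}, the trajectory spends a finite total time there. Consequently
\[
\ln\sigma(t)=\ln\sigma(0)+c\int_0^tN(\theta(s))\,\rmd s\to\infty,
\]
which contradicts the compactness of $\Omega$. Hence $(\bar x,0)\in\Omega$ for some $\bar x\in X^*$. The function $V_{\bar x}(\theta(t))$ is non-increasing and has infimum zero, so it tends to zero.
\qed\end{proof}

When the minimizer is unique, Theorem~\ref{thm:flow} and \eqref{eq:lyap} show that $(x^*,0)$ is globally asymptotically stable in the sense of \cite{AAH12}. We turn to the speed of convergence.

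\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:flow}, the following hold for every trajectory.\\
\asm{a} If \asm{S3} holds, then $\norm{m(t)-x^*}$ and $\sigma(t)$ tend to zero exponentially fast.\\
\asm{b} Let $h$ be convex with $L$-Lipschitz gradient, and let $w$ be non-constant on $(1/2,1)$. Put $V_0=V_y(\theta(0))$ for any $y\in X^*$. With $C$ depending only on $d$ and $w$,
\[
\min_{s\leq t}h(m(s))-\min h\leq\frac{CLV_0}{t}\qquad\text{for all }t>\frac{2}{c\alpha}\ln\frac{cV_0}{\sigma(0)^2}.
\]
\end{theorem}
\begin{proof}
In (a), put $y=x^*$. By Theorem~\ref{thm:flow} we may shift time so that $V_0=V_y(\theta(0))$ is below the $\epsilon$ of Lemma~\ref{lem:gain}. In both parts, let $\tau(t)$ be the time spent up to $t$ in the second alternative of that lemma. Since $\sigma(t)^2\leq cV_0$,
\[
\ln\frac{cV_0}{\sigma(0)^2}\geq2c\int_0^tN\,\rmd s\geq c\alpha t-2cK\tau(t).
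\]
Thus $\tau(t)\geq\alpha t/(4K)$ for the values of $t$ stated in (b).

In (a), the second alternative gives $2\sigma^2G_y/V_y\geq\delta':=2\delta/(R^2+1/c)$. Hence $V_y(\theta(t))\leq V_0e^{-\delta'\tau(t)}$ by \eqref{eq:lyap}. In (b), integrating \eqref{eq:lyap} gives $V_0\geq2\delta\tau(t)\min_{s\leq t}(h(m(s))-h(y))/L$.
\qed\end{proof}

Part (b) is the $O(L/t)$ rate of gradient descent, obtained from ranks and without knowledge of $L$. Its extra condition on $w$ is automatic for finite populations, where $w$ is a non-constant polynomial. The same Lyapunov function also controls the stochastic algorithm, because the variance of a step is of order $\eta_t^2\sigma_t^2$ and $\sigma_t^2\leq cV_y(\theta_t)$.

\begin{theorem}\label{thm:alg}
Let $f$ be smooth star-shaped. Consider \eqref{eq:alg} with the rule \eqref{eq:nat}, from any initial state. Assume that \eqref{eq:bern} satisfies \asm{W2} and that $\eta_t\leq1/(16c\max_i\abs{w_i})$.\\
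\asm{a} If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then almost surely $\sigma_t\to0$ and $m_t$ converges to a minimizer.\\
\asm{b} If \asm{S3} holds with $r_0=\infty$, there are $\eta^*,\gamma>0$, independent of the initial state, such that for every constant learning rate $\eta\leq\eta^*$, almost surely
\[
\limsup_{t\to\infty}\frac1t\ln\bigl(\norm{m_t-x^*}^2+\sigma_t^2/c\bigr)\leq-\gamma\eta.
\]
\end{theorem}
\begin{proof}
Let $\E_t$ denote expectation given the first $t$ iterations, and put $\Xi=\sum_j(\norm{Z_j}^2+d)$. Then $\norm{Y}+\abs{\Gamma}\leq C\Xi$ and $\eta_t\abs{\Gamma}\leq\Xi/16$, and $\E[\Xi^ke^{\Xi/4}]<\infty$ for all $k$. Expanding $V_y(\theta_{t+1})$ with $e^x\leq1+x+x^2e^{\abs{x}}/2$, we obtain for all $y\in X^*$
\begin{equation}\label{eq:drift}
\E_t[V_y(\theta_{t+1})]\leq(1+C\eta_t^2)V_y(\theta_t)-2\eta_t\sigma_t^2G_y(\theta_t).
\end{equation}
The same bounds show that $\Gamma$ and $V_y(\theta_{t+1})/V_y(\theta_t)$ have uniformly bounded conditional second moments.

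(a) The Robbins--Siegmund theorem \cite{RS71} states that if non-negative adapted sequences satisfy $\E_t[V_{t+1}]\leq(1+a_t)V_t-D_t$ with $\sum a_t<\infty$, then almost surely $V_t$ converges and $\sum D_t<\infty$. Apply it to \eqref{eq:drift} for $y_0$ and for a countable dense subset of $X^*$. Since $\sqrt{V_y}$ is $1$-Lipschitz in $y$, almost surely $V_y(\theta_t)$ converges for all $y\in X^*$ at once, and $\sum\eta_t\sigma_t^2G_{y_0}(\theta_t)<\infty$. Moreover, $\ln\sigma_t-c\sum_{k<t}\eta_kN(\theta_k)$ is a martingale bounded in $L^2$, so it converges almost surely.

On such a sample path the closure $\Omega$ of $\{\theta_t\}$ is compact. If it missed $X^*\times\{0\}$, then, as in the proof of Theorem~\ref{thm:flow}, we would have $N(\theta_t)\geq\alpha/2$ outside a set of iterations over which $\eta_t$ is summable. This would give $\sigma_t\to\infty$, a contradiction. So some $(\bar x,0)\in X^*\times\{0\}$ is an accumulation point, and the limit of $V_{\bar x}(\theta_t)$ is zero.

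(b) Write $V_t=V_{x^*}(\theta_t)$. Let $\rho_t$ be the fraction of iterations $k<t$ with $\norm{m_k-x^*}\leq R\sigma_k$, where $R$ comes from Lemma~\ref{lem:gain}(a), and let $\delta'$ be as in the previous proof. By $\ln x\leq x-1$, \eqref{eq:drift} and the strong law for martingale differences of bounded variance, almost surely
\[
t^{-1}\ln V_t\leq-\eta\delta'\rho_t+C\eta^2+o(1),\qquad t^{-1}\ln\sigma_t^2\geq\eta c(\alpha-2K\rho_t)+o(1).
\]
Since $\sigma_t^2\leq cV_t$, these inequalities give $\liminf\rho_t\geq\alpha/(4K)$ whenever $C\eta\leq c\alpha/2$. The first one then gives the claim with $\gamma=\delta'\alpha/(8K)$, provided also $C\eta\leq\gamma$.
\qed\end{proof}

\section{Divergence under Other Unbiased Rules}\label{sec:div}

Fix an unbiased step-size rule $b$. We say that it is \emph{natural to first order} if there is $c\geq0$ such that
\begin{equation}\label{eq:first}
b_i(z)-b_j(z)=c\,(w_i-w_j)(\norm{z}^2-d)\qquad\text{for all $i,j$ and almost all $z$.}
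\end{equation}
Let $\HH$ be the set of functions $f(x)=\norm{x}^2\psi(x/\norm{x})$, $f(0)=0$, where $\psi$ is positive and $\mathcal{C}^\infty$ on $\Sph$. They have Lipschitz gradients and satisfy \asm{S1}--\asm{S3} with $x^*=0$ and $r_0=\infty$.

We will show that a rule violating \eqref{eq:first} diverges on some $f\in\HH$. The main construction is a narrow conical valley in which the rule keeps $\sigma$ in a stable proportion to the width of the valley, although the natural gradient would shrink it. By Lemma~\ref{lem:dil}, the mean must then move towards the wide end.

For $f\in\HH$, the expectations in \eqref{eq:ode} depend only on $u=m/\sigma$. Put $k(z_1,\dots,z_\lambda)=(\sum_iw_iz_i,\,b(z_1,\dots,z_\lambda))$. For a bounded Borel function $\Pi$ on $(\R^d)^\lambda$, define
\begin{equation}\label{eq:field}
F^\Pi(u)=\lambda!\;\E\bigl[k(Z_1,\dots,Z_\lambda)\,\Pi(u+Z_1,\dots,u+Z_\lambda)\bigr].
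\end{equation}
By exchangeability, the pair $(F_m,F_\sigma)$ of $f$ equals $F^\Pi$, where $\Pi$ is the indicator of $f(x_1)<\dots<f(x_\lambda)$. We denote it by $F^f$. Formula \eqref{eq:field} pairs $\Pi$ with translates of a fixed $L^1$ function, and translation is continuous in $L^1$. Hence $F^\Pi$ is continuous, and bounded weak-$*$ convergence of $\Pi$ implies locally uniform convergence of $F^\Pi$. Unbiasedness means that $F^\Pi=0$ for constant $\Pi$. In the variable $u$, \eqref{eq:ode} becomes
\[
\dot u=X_F(u):=F_m(u)-F_\sigma(u)\,u,\qquad \dot\sigma/\sigma=F_\sigma(u).
\]

\begin{definition}
A continuous field $F=(F_m,F_\sigma):\R^d\to\R^d\times\R$ has an \emph{expanding trap} if there are smooth functions $J,\Lambda$ on an open subset of $\R^d$ such that $D=\{J\leq1\}$ is compact, $\{J<1\}$ is not empty, and
\[
\nabla J\cdot X_F<0\ \text{ on }\{J=1\},\qquad F_\sigma+\nabla\Lambda\cdot X_F>0\ \text{ on }D.
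\]
\end{definition}

This property is preserved by multiplication by a positive constant and by perturbations that are small enough on $D$.

\begin{lemma}\label{lem:trap}
Suppose that $f\in\HH$, that $F^f$ has an expanding trap, and that the initial state satisfies $J(m/\sigma)<1$. Along every solution of \eqref{eq:ode}, $\sigma(t)$ grows exponentially. If $\sum\eta_t=\infty$, the algorithm \eqref{eq:alg} satisfies $\sigma_t\to\infty$ with probability at least $1-C\sum\eta_t^2$, where $C$ does not depend on $(\eta_t)$.
\end{lemma}
\begin{proof}
A solution cannot reach $\{J=1\}$ from inside, so it stays in $D$. There $\Lambda$ is bounded, and the derivative of $\ln\sigma+\Lambda(u)$ is at least some $\delta>0$.

For the algorithm we may assume $\sum\eta_t^2<\infty$. We have $u_{t+1}=(u_t+\eta_tY)e^{-\eta_t\Gamma}$. The variable $M_t=1+\norm{Y}+\abs{\Gamma}$ has bounded conditional second moment, since the law of the sorted sample has density at most $\lambda!$ with respect to that of the unsorted one. If $u_t\in D$ and $\eta_tM_t\leq\epsilon$ with $\epsilon$ small, Taylor's formula gives
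\[
J(u_{t+1})-J(u_t)=\eta_t\nabla J\cdot X_F(u_t)+\eta_t\xi_t+O(\eta_t^2M_t^2).
\]
Here $\xi_t=\nabla J(u_t)\cdot(Y-\Gamma u_t-X_F(u_t))$, set to zero when $u_t\notin D$, is a martingale difference of bounded variance. By Markov's and Doob's inequalities, with probability at least $1-C\epsilon^{-2}\sum\eta_t^2$ we have $\sum\eta_t^2M_t^2\leq\epsilon^2$ and all partial sums of $\sum\eta_t\xi_t$ lie in $[-\epsilon,\epsilon]$.

Choose $\rho>0$ such that $J(u_0)\leq1-\rho$ and $\nabla J\cdot X_F\leq0$ on $\{1-\rho\leq J\leq1\}$. On the above event, suppose that $u_t$ leaves $D$. Summing the expansion from the last preceding time with $J\leq1-\rho$ to the first exit time gives $J\leq1-\rho+C\epsilon$ at the exit. This is impossible for small $\epsilon$, so $u_t$ stays in $D$. The corresponding expansion of $\ln\sigma_t+\Lambda(u_t)$ has drift at least $\delta\eta_t$, an almost surely convergent martingale part and summable remainders. Hence $\sigma_t\to\infty$.
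\qed\end{proof}

Let $\FF$ be the closure, under locally uniform convergence, of the set of positive multiples of the fields $F^f$ with $f\in\HH$. If a member of $\FF$ has an expanding trap, then so does some $F^f$. For functions $g=(g_1,\dots,g_\lambda)$ on $\R^d$, define
\[
F[g](u)=\sum_{i=1}^\lambda\E\bigl[(w_iZ,\,b_i(Z))\,g_i(u+Z)\bigr].
\]

\begin{lemma}[Weak Selection]\label{lem:real}
The field $F[g]$ belongs to $\FF$ in both of the following cases:\\
\asm{a} $g_\lambda(x)=\ln\norm{x}=-g_1(x)$, and all other $g_i$ vanish;\\
\asm{b} the $g_i$ are bounded, Borel and constant on open rays from $0$, and $\sum_ig_i=0$.
\end{lemma}
\begin{proof}
We first show that functions of $\HH$ can imitate noise. Let $Q$ be smooth on $\Sph\times[0,1]$ and let $\delta>0$. Writing $\omega=x/\norm{x}$, put
\[
T(x,\xi)=\delta\ln\norm{x}+Q(\omega,\xi),\qquad \Pi(x_1,\dots,x_\lambda)=\Pr[T(x_1,\xi_1)<\dots<T(x_\lambda,\xi_\lambda)],
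\]
where the $\xi_i$ are independent and uniform on $[0,1]$. We claim that $F^\Pi\in\FF$.

Let $\chi_n:\R\to[0,1]$ be smooth $1$-periodic functions converging uniformly to $2\operatorname{dist}(\cdot,\mathbb{Z})$, a map that sends the uniform law on a period to the uniform law on $[0,1]$. Let $a(x)$ be the first coordinate of $\omega$, and put $h_n(x)=T(x,\chi_n(n\,a(x)))$. Then $f_n=\exp(2h_n/\delta)\in\HH$. Let $X=(X_1,\dots,X_\lambda)$ have any density on $(\R^d)^\lambda$. Since $d\geq2$, the vector $(a(X_i))_i$ has a density on $\R^\lambda$. By the Riemann--Lebesgue lemma, the pair formed by $X$ and $(n\,a(X_i)\bmod1)_i$ converges in law to $X$ together with an independent uniform point of the torus. Therefore $(h_n(X_i))_i$ converges in law to $(T(X_i,\xi_i))_i$. The limit has no ties almost surely, because $\delta>0$, so the probabilities of increasing order converge. As the density of $X$ was arbitrary, the order indicators of $f_n$ converge weak-$*$ to $\Pi$. This proves the claim.

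Next, for $u$ in a bounded set, the density of $u+Z$ is at most $Ce^{-\norm{x}^2/4}$. By the Cauchy--Schwarz inequality, an error in $\Pi$ or $g$ that is small in $L^2$ for this weight changes the field by a locally uniformly small amount.

(a) Take $Q(\omega,\xi)=\xi$. For $s\in\R^{\lambda-1}$,
\[
\Pr[\xi_i-\xi_{i+1}<s_i\text{ for all }i<\lambda]=\frac1{\lambda!}+\frac{\sum_is_i}{(\lambda-1)!}+O(\norm{s}^2).
\]
Indeed, moving one constraint at a time adds a slab of signed volume $s_i(1/(\lambda-1)!+O(\norm{s}))$, and for $\norm{s}\geq1$ the estimate is trivial. With $s_i=\delta(\ln\norm{x_{i+1}}-\ln\norm{x_i})$ we get
\[
\lambda!\,\Pi=1+\delta\lambda(\ln\norm{x_\lambda}-\ln\norm{x_1})+O\bigl(\delta^2\textstyle\sum_i\ln^2\norm{x_i}\bigr).
\]
The constant term contributes nothing, by unbiasedness. Hence $F^\Pi/(\delta\lambda)\to F[g]$ as $\delta\to0$.

(b) By approximation in $L^2(\Sph)$ we may assume that the $g_i$ are smooth on $\Sph$. The $\beta_j$ form a basis of the polynomials of degree below $\lambda$, so there are polynomials $\pi_i$ with $\int_0^1\pi_i\beta_j=1$ for $i=j$ and $0$ otherwise. Since $\sum_j\beta_j=\lambda$, each $\pi_i$ has integral $1/\lambda$. For small $\epsilon>0$, the function $q\mapsto1+\epsilon\sum_ig_i(\omega)\pi_i(q)$ is therefore a positive probability density on $[0,1]$. Let $Q(\omega,\cdot)$ be its quantile function, which is smooth in both variables. As $\delta\to0$, $\Pi$ converges pointwise to a function $\Pi_\epsilon$ with
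\begin{align*}
\lambda!\,\Pi_\epsilon&=\lambda!\int_{0<q_1<\dots<q_\lambda<1}\prod_j\Bigl(1+\epsilon\sum_ig_i(x_j)\pi_i(q_j)\Bigr)\rmd q\\
&=1+\epsilon\sum_jg_j(x_j)+O(\epsilon^2).
\end{align*}
Hence $F^{\Pi_\epsilon}\in\FF$, and $F^{\Pi_\epsilon}/\epsilon\to F[g]$ as $\epsilon\to0$.
\qed\end{proof}

\begin{theorem}\label{thm:div}
Let $b$ be an unbiased step-size rule that is not natural to first order. There are $f\in\HH$ and a non-empty open set of initial states from which $\sigma(t)$ grows exponentially along every solution of \eqref{eq:ode}. From each such state, if $\sum\eta_t=\infty$, the algorithm \eqref{eq:alg} satisfies $\sigma_t\to\infty$ with probability at least $1-C\sum\eta_t^2$, where $C$ does not depend on $(\eta_t)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:trap}, it suffices to assume that no member of $\FF$ has an expanding trap and to derive \eqref{eq:first}. For $\gamma\in\R^\lambda$ with $\sum_i\gamma_i=0$, put $\langle\gamma,w\rangle=\sum_i\gamma_iw_i$ and
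\begin{align*}
S_\gamma(r)&=\textstyle\sum_i\gamma_i\,\E[b_i(Z)\cos(r\zeta)],\\
N_\gamma(r)&=\langle\gamma,w\rangle\,\E[(\norm{Z}^2-d)\cos(r\zeta)]=-\langle\gamma,w\rangle\,r^2e^{-r^2/2}.
\end{align*}
Since the $b_i$ are square-integrable, $S_\gamma$ extends to an even entire function. It vanishes at $0$, and it tends to $0$ as $r\to\infty$ by the Riemann--Lebesgue lemma. A radial integrable function is determined by its Fourier transform on one line. So \eqref{eq:first} is equivalent to $S_\gamma=cN_\gamma$ for all $\gamma$. We write $\bar S$ for $S_\gamma$ with $\gamma=(1,0,\dots,0,-1)$, and $\bar b=b_1-b_\lambda$.

\emph{Step 1: a sign condition.} The field of Lemma~\ref{lem:real}(a) has $F_\sigma(0)=-\E[\bar b(Z)\ln\norm{Z}]$. By the symmetry $Z\mapsto-Z$,
\[
u\cdot F_m(u)=-\frac{w_1-w_\lambda}{2}\,\E\Bigl[(u\cdot Z)\ln\frac{\norm{u+Z}}{\norm{u-Z}}\Bigr]\leq0.
\]
If $F_\sigma(0)$ were positive, a small ball about $0$ would be an expanding trap with $\Lambda=0$. Hence $F_\sigma(0)\leq0$.

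For $x\neq0$, the integral $\int_\epsilon^M(\cos rx-\cos r)\,\rmd r/r$ is at most $2\abs{\ln\abs{x}}$ in absolute value and tends to $-\ln\abs{x}$ as $\epsilon\to0$ and $M\to\infty$ (Frullani's integral). Also, $\bar b$ is radial with mean zero, and $\zeta/\norm{Z}$ is independent of $\norm{Z}$. Therefore, as an improper integral,
\begin{equation}\label{eq:sign}
\int_0^\infty\bar S(r)\,\frac{\rmd r}{r}=-\E[\bar b(Z)\ln\abs{\zeta}]=-\E[\bar b(Z)\ln\norm{Z}]\leq0.
\end{equation}

\emph{Step 2: a conical valley.} Let $\mathcal{E}\subset\R^3$ be the linear span of the vectors $(S_\gamma(r),\,rS_\gamma'(r),\,N_\gamma(r))$ over all $\gamma$ and all $r>0$. We claim that $\mathcal{E}$ does not meet $\{0\}\times(-\infty,0)^2$. Otherwise, by linearity in $\gamma$, there are finitely many pairs $(\gamma^n,r_n)$ such that $\tilde S(\ell)=\sum_nS_{\gamma^n}(r_n\ell)$ and $\tilde N(\ell)=\sum_nN_{\gamma^n}(r_n\ell)$ satisfy
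\begin{equation}\label{eq:three}
\tilde S(1)=0,\qquad\tilde S'(1)<0,\qquad\tilde N(1)<0.
\end{equation}
In this step we write $x=(x_1,x_\perp)\in\R\times\R^{d-1}$. For a large $R$, define
\[
g_i^0(p)=\sum_n\gamma_i^n\sum_{j=1}^{d-1}\cos(r_np_j),\qquad g_i(x)=g_i^0(Rx_\perp/x_1),
\]
with $g_i=0$ on $\{x_1=0\}$. By Lemma~\ref{lem:real}(b), $F=F[g]\in\FF$. Put $W=\sum_iw_ig_i$ and $N(u)=\E[W(u+Z)(\norm{Z}^2-d)]$. Since $W$ is constant on rays from $0$, Lemma~\ref{lem:dil} gives
\begin{equation}\label{eq:cone}
u\cdot F_m(u)=-N(u).
\end{equation}

On $\{u_1>0\}$ use the coordinates $\ell=R/u_1$ and $p=\ell u_\perp$. The equation $\dot u=X_F(u)$ reads
\begin{equation}\label{eq:pl}
\dot p=\ell\,(F_m)_\perp-\frac{\ell}{R}(F_m)_1\,p,\qquad\dot\ell=\ell F_\sigma-\frac{\ell^2}{R}(F_m)_1,
\end{equation}
and $g_i(u+Z)=g_i^0\bigl((p+\ell Z_\perp)/(1+\ell\zeta/R)\bigr)$. Let $R\to\infty$. By dominated convergence, $F$ and $N$ converge, locally uniformly in $(p,\ell)$, to the expectations obtained with $g_i^0(p+\ell Z_\perp)$. The right side of \eqref{eq:pl} thus converges locally uniformly to that of
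\begin{align*}
\dot p_j&=-\sum_n\langle\gamma^n,w\rangle\,r_n\ell^2e^{-r_n^2\ell^2/2}\sin(r_np_j),\\
\dot\ell&=\ell\sum_n S_{\gamma^n}(r_n\ell)\sum_j\cos(r_np_j),
\end{align*}
and $N$ converges to $\sum_nN_{\gamma^n}(r_n\ell)\sum_j\cos(r_np_j)$.

By \eqref{eq:three}, $(p,\ell)=(0,1)$ is an equilibrium of the limit system. Its Jacobian is diagonal, with the negative entries $\tilde N(1)$ for each $p_j$ and $(d-1)\tilde S'(1)$ for $\ell$. The limit of $N$ at this point is $(d-1)\tilde N(1)<0$. Take $J=(\norm{p}^2+(\ell-1)^2)/\rho^2$ with $\rho\in(0,1)$ small. Along the limit system $\dot J<0$ on $\{J=1\}$, and the limit of $N$ is negative on $\{J\leq1\}$. Both strict inequalities persist for a large finite $R$. With $\Lambda(u)=\ln\norm{u}$, \eqref{eq:cone} then gives
\[
F_\sigma+\nabla\Lambda\cdot X_F=\frac{u\cdot F_m(u)}{\norm{u}^2}=-\frac{N(u)}{\norm{u}^2}>0\qquad\text{on }\{J\leq1\}.
\]
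So $F$ has an expanding trap. This contradiction proves the claim.

\emph{Step 3: rigidity.} If a subspace is disjoint from a relatively open convex set, some linear form vanishes on the subspace and is negative on the set \cite[Theorem~11.2]{Roc70}. Hence there are $a_0\in\R$ and $a_1,a_2\geq0$ with $a_1+a_2>0$ such that
\begin{equation}\label{eq:dual}
a_0S_\gamma(r)+a_1rS_\gamma'(r)+a_2N_\gamma(r)=0\qquad\text{for all $\gamma$ and all $r>0$.}
\end{equation}

Suppose $a_1=0$. Then $a_2>0$, and $a_0\neq0$ because $w_1>w_\lambda$. Thus $S_\gamma=cN_\gamma$ with $c=-a_2/a_0$. The integral in \eqref{eq:sign} equals $-c(w_1-w_\lambda)$, so $c\geq0$ and \eqref{eq:first} holds.

Otherwise we may take $a_1=1$. If $a_2=0$, then $S_\gamma$ is a multiple of $r^{-a_0}$. As it tends to zero at $0$ and at $\infty$, it vanishes, and \eqref{eq:first} holds with $c=0$.

It remains to exclude $a_1=1$ and $a_2>0$. With $A=a_2(w_1-w_\lambda)>0$, \eqref{eq:dual} gives
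\[
r\bar S'(r)+a_0\bar S(r)=Ar^2e^{-r^2/2}.
\]
Dividing by $r$ and integrating over $(0,\infty)$ yields $a_0\int_0^\infty\bar S(r)\,\rmd r/r=A$. So $a_0<0$ by \eqref{eq:sign}. Then $r^{a_0}\bar S(r)\to0$ as $r\to\infty$, and solving the equation gives
\[
\frac{\bar S(r)}{r^2}=-A\int_1^\infty s^{a_0+1}e^{-s^2r^2/2}\,\rmd s.
\]
The left side is an entire function of $v=r^2/2$. The $n$-th derivative of the right side in $v$ has absolute value $A\int_1^\infty s^{a_0+1+2n}e^{-s^2v}\,\rmd s$, which tends to infinity as $v\downarrow0$ when $2n\geq-a_0$. This is a contradiction.
\qed\end{proof}

For additive rules, Theorems~\ref{thm:flow} and~\ref{thm:div} match exactly.

\begin{corollary}\label{cor:iff}
Let $b$ be an unbiased additive step-size rule with $F_\sigma>0$ on non-constant linear functions. The following are equivalent.\\
\asm{i} On every smooth star-shaped function, every solution of \eqref{eq:ode} converges to $(\bar x,0)$ for a minimizer $\bar x$.\\
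\asm{ii} On every $f\in\HH$, every solution of \eqref{eq:ode} is bounded.\\
\asm{iii} For some $c>0$, $b$ equals the natural gradient rule \eqref{eq:nat} almost everywhere, up to a term $\sum_ib_0(z_i)$ that has mean zero and does not depend on the ranking.
\end{corollary}
\begin{proof}
Clearly (i) implies (ii). If (ii) holds, Theorem~\ref{thm:div} gives \eqref{eq:first} with some $c\geq0$, so $b_0(z)=b_i(z)-cw_i(\norm{z}^2-d)$ does not depend on $i$. Then $F_\sigma=cN$. On linear functions this equals $c\alpha$, so $c>0$ and (iii) holds. If (iii) holds, then \eqref{eq:ode} is the ES-IGO-flow and $c\alpha>0$. Theorem~\ref{thm:flow} gives (i).
\qed\end{proof}

Condition \eqref{eq:first} is easy to test. It fails if $\norm{z}^2-d$ in \eqref{eq:nat} is replaced by $\norm{z}-\E\norm{Z}$ or by $\ln\norm{z}-\E\ln\norm{Z}$. It fails if the step-size uses weights that are not an affine function of the recombination weights. The squared path length rule without cumulation, studied in \cite{Gis26}, is a positive multiple of $\norm{\sum_iw_iz_i}^2-d\sum_iw_i^2$. Its components $b_i$ are proportional to $w_i^2(\norm{z}^2-d)$, so it violates \eqref{eq:first} as soon as $w_1,\dots,w_\lambda$ take three distinct values, whatever the damping.

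\begin{remark}
For non-additive rules, agreement to first order cannot be strengthened to equality. Let $\lambda\geq3$, assume \asm{W2}, and subtract $\epsilon\,z_1\cdot z_2$ from \eqref{eq:nat}. The rule remains unbiased. Given the third best offspring and its label, the two best, taken in random order, are independent and identically distributed. Hence $\E[Z_{1:\lambda}\cdot Z_{2:\lambda}]\geq0$, so $\dot V_y\leq-2\sigma^2G_y$ still holds, and the proof of Theorem~\ref{thm:flow} applies for small $\epsilon>0$.
\end{remark}

\section{Conclusion}

We have shown that the isotropic natural gradient flow, with non-increasing weights that pass the linear function test, converges globally on all smooth star-shaped functions, and that the finite population algorithm does so for suitable decreasing learning rates. Among unbiased additive rules, no other flow has this property, and an unbiased memoryless rule that has it must agree with the natural gradient to first order. The update that IGO derives from invariance can thus also be derived from a requirement on convergence. Both directions rest on the same dilation identity.

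The results have limits. The functions of Theorem~\ref{thm:div} are built from rapid angular oscillations, and we do not claim that they can be taken convex or that the divergence is fast. We have not tracked the dependence of the rates on the dimension. Rules with memory, such as cumulative step-size adaptation with an evolution path, and the adaptation of a full covariance matrix are not covered.

\end{document}
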